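# Variable metric forward-backward algorithm with unbounded metrics: a length criterion for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact, relaxed Variable Metric Forward-Backward algorithm for a coercive function $G=F+R$ with $R$ convex. The convergence theorem of Chouzenoux, Pesquet and Repetti requires majorizing metrics $A_k$ that are uniformly bounded from above and below. We keep the lower bound and replace the upper one by $A_k\preceq\overline\nu M(x_k)$, where the matrix field $M$ may blow up. If $F$, $R$ and $M$ are semi-algebraic and $\operatorname{dom}R$ is a polyhedron, the iterates have finite length as soon as bounded semi-algebraic arcs have finite $M$-length. For $M$ continuous on an open set, in dimension at least two, this condition is also necessary for finite length on all such problems. A stronger condition on chords covers arbitrary domains and arbitrary o-minimal structures, when the curvature of $F$ is bounded below relative to $M$. The limit is critical if $\nabla F$ is continuous and $\sum_k\|A_k\|^{-1/2}=+\infty$, and it can fail to be critical when $\|A_k\|$ grows like $k^{2+\varepsilon}$. Our main theorem contains the original one.

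## 1 Introduction

The problem addressed in this paper is

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad G(x)=F(x)+R(x),\tag{1}$$

where $G$ is coercive, $R$ is proper, lower semicontinuous and convex, and $F$ may be nonconvex. Given symmetric positive definite matrices $(A_k)_{k\in\mathbb N}$, the Variable Metric Forward-Backward (VMFB) algorithm computes

$$
\begin{aligned}
y_k&=\operatorname*{argmin}_{y}\ R(y)+(y-x_k)^\top\nabla F(x_k)+\tfrac1{2\gamma_k}\|y-x_k\|_{A_k}^2,\\
x_{k+1}&=x_k+\lambda_k(y_k-x_k),
\end{aligned}\tag{2}
$$

where $\|x\|_U^2=x^\top Ux$. Building on [2], Chouzenoux, Pesquet and Repetti [1, Theorem 3.1] proved that the iterates of an inexact form of (2) have finite length and converge to a critical point. Their main hypotheses are that $G$ satisfies the Kurdyka-Łojasiewicz (KL) inequality, that $\nabla F$ is Lipschitz, that each $A_k$ defines a quadratic majorant of $F$, and that

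$$\underline\nu\,\mathrm I_N\preceq A_k\preceq\overline\nu\,\mathrm I_N.\tag{3}$$

This theory has since been extended to line searches and implementable error criteria [3, 4], to inertial steps [5], to locally Lipschitz gradients [6, 7], and to Bregman majorants [8]. In the whole-sequence results of these works, the geometry remains uniformly comparable to the Euclidean one near the limit. Frankel, Garrigos and Peypouquet [9] let the eigenvalues of $A_k$ diverge, provided that the largest and smallest ones remain comparable.

Several classical Majorize-Minimize metrics behave differently. The metric behind multiplicative updates [10, 11] is of order $\operatorname{Diag}(1/x_k)$, so it blows up in some directions only when the limit lies on the boundary of the orthant. Singularities of this kind were recently handled for Bregman proximal methods by Chen and So [12] and by Chen, Fan and So [13]. They work with one fixed separable kernel $\sum_n\varphi(x^{(n)})$. In [13], a scaled KL inequality is obtained by a coordinatewise change of variables when $\sqrt{\varphi''}$ is integrable up to the boundary.

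We ask how far the upper bound in (3) can be relaxed when the metrics are otherwise arbitrary. We assume

$$\underline\nu\,\mathrm I_N\preceq A_k\preceq\overline\nu M(x_k)\tag{4}$$

for a matrix field $M$ that need not be bounded, diagonal or a Hessian. The matrices $A_k$ need not be comparable to $M(x_k)$, or to each other. For problems that have a polyhedral domain and are definable in a polynomially bounded o-minimal structure, we characterize the continuous definable fields on open sets for which (4) guarantees finite length ($N\ge2$). They are the fields that give finite length to bounded definable arcs. For curved domains this condition is no longer sufficient, and we give a stronger one that is.

Section 2 states the assumptions and the algorithm. Section 3 contains the convergence theorem, its converse and three counterexamples. Section 4 treats multiplicative metrics in image reconstruction.

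## 2 Optimization method

### 2.1 Background and assumptions

We write $\mathcal S_N$ for the symmetric $N\times N$ matrices, $\preceq$ for the Loewner order, $\|U\|$ for the spectral norm, and $\iota_D$ for the indicator function of a set $D$. The limiting subdifferential is denoted by $\partial$, and $x$ is *critical* if $0\in\partial G(x)$. For $y\in\operatorname{dom}R$ and $\varepsilon\ge0$, the relation $r\in\partial_\varepsilon R(y)$ means that $R(z)\ge R(y)+(z-y)^\top r-\varepsilon$ for all $z$.

**Definition 2.1.** A *gauge* is a nonincreasing integrable function $\psi\colon(0,\zeta)\to(0,+\infty)$, with $\zeta\in(0,1]$. The function $G$ has the *KL property* if, for every $\xi\in\mathbb R$ and every bounded set $E$, there is a gauge $\psi$ such that $\psi(G(x)-\xi)\|v\|\ge1$ whenever $x\in E$, $0<G(x)-\xi<\zeta$ and $v\in\partial G(x)$.

The inequality assumed in [1] gives this property with $\psi(t)=Ct^{-\theta}$, $\theta\in[0,1)$.

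We use the following facts about an o-minimal structure on the real field [14].

- **(O1)** Sets and maps described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.
- **(O2)** A definable function $f\colon(0,t_0)\to\mathbb R$ is monotone and $C^3$ near $0$. Hence $\dot f$ is integrable near $0$ if $f$ is bounded, and $f$ is dominated by a gauge if it is integrable near $0$.
- **(O3)** If the structure is polynomially bounded, then either $f$ vanishes near $0$, or $f(t)\sim\beta t^a$ as $t\downarrow0$ for some $\beta\ne0$ and $a\in\mathbb R$ [15].

The semi-algebraic and globally subanalytic structures are polynomially bounded.

In (O3) one also has $\dot f(t)=O(t^{a-1})$. Otherwise $\dot f(t)\sim\beta't^b$ with $b<a-1$, which contradicts $f(2t)-f(t)=O(t^a)$. In the same way, $\ddot f(t)=O(t^{a-2})$. Taylor's formula then gives a constant $C$ such that, for small $t$,

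$$|f(t)-h\dot f(t)-f(t-h)|\le C(h/t)^2|f(t-h)|\qquad(0<h\le t/2).\tag{5}$$

**Definition 2.2.** An *envelope* is a map $M\colon\Omega\to\mathcal S_N$, where $\Omega\subset\mathbb R^N$, such that $M(x)\succeq\mathrm I_N$ on $\Omega$. Suppose that $M$ is definable in a given o-minimal structure. An *arc* is a bounded definable $C^1$ map $c\colon(0,t_0)\to\Omega$.

(i) $M$ has the *length property* if, for every arc $c$, the function $t\mapsto\|\dot c(t)\|_{M(c(t))}$ is integrable near $0$.

(ii) $M$ has the *chord property* if, for every arc $c$, there is a gauge $\ell$ such that, for small $t$,

$$\|c(s)-c(t)\|_{M(c(t))}\le\int_s^t\ell\qquad(0<s<t).\tag{6}$$

Dividing (6) by $t-s$ and letting $s\uparrow t$ shows that the chord property implies the length property.

We now fix an envelope $M\colon\Omega\to\mathcal S_N$.

**Assumption 2.1.**

(i) $R$ is proper, lower semicontinuous and convex, $F\colon\mathbb R^N\to\mathbb R$ is continuous, and $G$ is coercive.

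(ii) $F$ is differentiable at every point of $\Omega\cap\operatorname{dom}R$. There is $L\ge0$ such that, for $x\in\Omega\cap\operatorname{dom}R$ and $z\in\operatorname{dom}R$,

$$F(z)\ge F(x)+(z-x)^\top\nabla F(x)-\tfrac L2\|z-x\|_{M(x)}^2 .$$

Since $M\succeq\mathrm I_N$, item (ii) holds whenever $F$ is differentiable with an $L$-Lipschitz gradient on $\operatorname{dom}R$.

**Assumption 2.2.** At least one of the following holds.

(A) $M$ is bounded and $G$ has the KL property.

(B) $F$, $R$ and $M$ are definable in an o-minimal structure, and $M$ has the chord property.

(C) $F$, $R$ and $M$ are definable in a polynomially bounded o-minimal structure, $\operatorname{dom}R$ is a closed polyhedron (possibly $\mathbb R^N$), and $M$ has the length property.

In case (C), $R$ is continuous relative to its domain, as is every lower semicontinuous convex function with polyhedral domain [16, Theorems 10.2 and 20.5].

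### 2.2 Unbounded Majorize-Minimize metrics

The matrices $A_k\in\mathcal S_N$ are tied to the iterates $x_k$ as follows.

**Assumption 2.3.** There are $\underline\nu,\overline\nu>0$ such that, for every $k\in\mathbb N$, we have $x_k\in\Omega\cap\operatorname{dom}R$, the bounds (4) hold, and

$$(\forall z\in\operatorname{dom}R)\qquad F(z)\le F(x_k)+(z-x_k)^\top\nabla F(x_k)+\tfrac12\|z-x_k\|_{A_k}^2.\tag{7}$$

The cluster points of $(x_k)_{k\in\mathbb N}$ may lie outside $\Omega$. The next lemma supplies two families of envelopes that can be unbounded.

**Lemma 2.1.** *The following hold in any o-minimal structure.*

(i) *For $1\le j\le J$, let $B_j$ be a matrix with $N$ columns, let $b_j$ be a vector, and let $w_j\colon(0,+\infty)\to[0,+\infty)$ be definable and nonincreasing, with $\int_0^1\sqrt{w_j}<+\infty$. Then*

$$M(x)=\mathrm I_N+\sum_{j=1}^Jw_j(\|B_jx-b_j\|)\,B_j^\top B_j\tag{8}$$

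*has the chord property on $\Omega=\{x\mid B_jx\ne b_j\text{ for all }j\}$.*

(ii) *Let $\Phi$ be a bounded, definable, differentiable map on an open set $\Omega$, with Jacobian $\mathrm D\Phi$. Then $M=\mathrm I_N+\mathrm D\Phi^\top\mathrm D\Phi$ has the length property.*

*Proof.* Let $c$ be an arc. By (O2), $\|\dot c\|$ is integrable near $0$.

(i) Put $u_j=B_jc-b_j$. The left-hand side of (6) is at most

$$\int_s^t\|\dot c\|+\sum_j\sqrt{w_j(\|u_j(t)\|)}\,\|u_j(t)-u_j(s)\|.$$

If $u_j$ has a nonzero limit at $0$, the $j$-th term is at most a constant times $\int_s^t\|\dot c\|$.

Suppose that $u_j\to0$, and let $u$ be a coordinate of $u_j$ that does not vanish identically near $0$. Up to a change of sign, $u$ is positive and increasing there. Since $w_j$ is nonincreasing and $u(t)\le\|u_j(t)\|$,

$$\sqrt{w_j(\|u_j(t)\|)}\,(u(t)-u(s))\le\int_{u(s)}^{u(t)}\sqrt{w_j}=\int_s^t\sqrt{w_j\circ u}\;\dot u .$$

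The last integrand is definable and integrable near $0$. We sum over the coordinates and over $j$, and obtain the gauge $\ell$ from (O2).

(ii) We have $\|\dot c\|_{M(c)}\le\|\dot c\|+\|\frac{d}{dt}\Phi(c)\|$, and $\Phi\circ c$ is bounded and definable. So (O2) applies. □

For instance, $w_j(t)=t^{-p}$ is allowed for every $p\in[0,2)$, and the matrices $B_j$ are subject to no independence condition.

### 2.3 Inexact Variable Metric Forward-Backward algorithm

For a point $y_k\in\operatorname{dom}R$, the decrease of the linearized objective is

$$\Delta_k=R(x_k)-R(y_k)-(y_k-x_k)^\top\nabla F(x_k).$$

Fix $\tau>0$ and $x_0\in\Omega\cap\operatorname{dom}R$. At iteration $k$, the algorithm finds $y_k\in\operatorname{dom}R$, $\varepsilon_k\ge0$ and $r_k\in\partial_{\varepsilon_k}R(y_k)$ such that

$$\|y_k-x_k\|_{A_k}^2\le\gamma_k\Delta_k,\tag{9a}$$

$$\|\nabla F(x_k)+r_k\|_{A_k^{-1}}^2+\varepsilon_k\le\tau\Delta_k,\tag{9b}$$

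and it sets

$$x_{k+1}=(1-\lambda_k)x_k+\lambda_ky_k.\tag{9c}$$

**Assumption 2.4.** There are $\eta,\underline\lambda>0$ such that $\gamma_k>0$, $\gamma_k\lambda_k\le2-\eta$ and $\underline\lambda\le\lambda_k\le1$ for every $k$.

In particular, $\gamma_k\le2/\underline\lambda$ and $\Delta_k\ge0$.

**Remark 2.1.**

(i) The exact iteration (2) is an instance of (9) when $\inf_k\gamma_k>0$. Take $\varepsilon_k=0$ and $r_k=-\nabla F(x_k)-\gamma_k^{-1}A_k(y_k-x_k)\in\partial R(y_k)$. The subgradient inequality gives (9a), and then (9b) holds with $\tau=1/\inf_k\gamma_k$.

(ii) The algorithm of [1] imposes (9a), $\varepsilon_k=0$ and $\|\nabla F(x_k)+r_k\|\le\tau'\|y_k-x_k\|_{A_k}$. This implies (9b) with $\tau=2\tau'^2/(\underline\nu\,\underline\lambda)$. Error criteria based on $\varepsilon$-subgradients are used in [3, 4].

## 3 Convergence analysis

### 3.1 Descent properties

The usual proof applies the KL inequality at $y_k$. Under (4), the available subgradient at $y_k$ is small only in a norm that may degenerate, and $y_k$ need not belong to $\Omega$. We work at $x_k$ instead, with the *model gap*

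$$P(x)=\sup_{z\in\operatorname{dom}R}\Big\{R(x)-R(z)-(z-x)^\top\nabla F(x)-\overline\nu\|z-x\|_{M(x)}^2\Big\},\tag{10}$$

defined for $x\in\Omega\cap\operatorname{dom}R$. It is nonnegative, and it is finite because $R$ has an affine minorant. Its Euclidean version appears in the proximal Polyak-Łojasiewicz inequality of [17]. With $L'=\overline\nu+L/2$, Assumption 2.1(ii) gives

$$(\forall z\in\operatorname{dom}R)\qquad P(x)\ge G(x)-G(z)-L'\|z-x\|_{M(x)}^2.\tag{11}$$

**Lemma 3.1.** *Let Assumptions 2.1, 2.3 and 2.4 hold, and put $\mu=\underline\lambda\eta/2$ and $C_0=1+\tau+2/\underline\lambda$. For every $k$,*

$$G(x_{k+1})\le G(x_k)-\mu\Delta_k,\qquad G(y_k)\le G(x_k)+\Delta_k/\underline\lambda,\tag{12}$$

$$P(x_k)\le C_0\Delta_k.\tag{13}$$

*Proof.* Let $d_k=y_k-x_k$. For $\lambda\in[0,1]$, the majorization (7), the convexity of $R$ and (9a) give

$$G(x_k+\lambda d_k)\le G(x_k)-\lambda\Delta_k+\tfrac{\lambda^2}2\|d_k\|_{A_k}^2\le G(x_k)-\lambda\big(1-\tfrac{\gamma_k\lambda}2\big)\Delta_k.$$

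The choices $\lambda=\lambda_k$ and $\lambda=1$ yield (12).

Let $e_k=\nabla F(x_k)+r_k$ and $z\in\operatorname{dom}R$. By the definition of $\partial_{\varepsilon_k}R(y_k)$ and Young's inequality,

$$
\begin{aligned}
R(x_k)-R(z)-(z-x_k)^\top\nabla F(x_k)&\le\Delta_k+\varepsilon_k+d_k^\top e_k-(z-x_k)^\top e_k\\
&\le\Delta_k+\varepsilon_k+\tfrac12\|e_k\|_{A_k^{-1}}^2+\|d_k\|_{A_k}^2+\|z-x_k\|_{A_k}^2 .
\end{aligned}
$$

By (9a), (9b) and (4), this is at most $C_0\Delta_k+\overline\nu\|z-x_k\|_{M(x_k)}^2$, which proves (13). □

### 3.2 A Łojasiewicz inequality for the model gap

The next proposition is the main step. In the definable cases, we select on each level set a point where $P$ is almost minimal. This is Kurdyka's talweg construction [18, 19], applied to $P$ in place of the gradient norm. The selected arc then provides the test points $z$ in (10).

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\xi\in\mathbb R$, and let $E$ be bounded. There is a gauge $\psi\colon(0,\zeta)\to(0,+\infty)$ such that*

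$$\psi(G(x)-\xi)\sqrt{P(x)}\ge1\quad\text{for all }x\in E\cap\Omega\text{ with }0<G(x)-\xi<\zeta.\tag{14}$$

*One can take $\psi(t)=Ct^{-\theta}$ with $\theta\in[1/2,1)$ in case* (C)*, in case* (B) *if the structure is polynomially bounded, and in case* (A) *if the KL gauges are power functions.*

*Proof.* **Case (A).** Choose $b>0$ with $L'M\preceq b\,\mathrm I_N$. Let $\psi_0$ be a KL gauge on $(0,\zeta)$ for $\xi$ and the bounded set $\{G\le\xi+1\}$. Take $x\in\Omega$ with $t=G(x)-\xi\in(0,\zeta)$, and let $z$ minimize $G+2b\|\cdot-x\|^2$. Then $G(x)-G(z)\ge2b\|z-x\|^2$ and $4b(x-z)\in\partial G(z)$. By (11),

$$P(x)\ge\max\big\{\tfrac12(G(x)-G(z)),\ b\|z-x\|^2\big\}.$$

If $G(z)-\xi\le t/2$, then $P(x)\ge t/4$. Otherwise the KL inequality at $z$ gives $4b\|z-x\|\psi_0(t/2)\ge1$. Thus (14) holds with $\psi(t)=2t^{-1/2}+4\sqrt b\,\psi_0(t/2)$.

**Reduction to an arc in cases (B) and (C).** We may assume that $E$ is a ball. The function $P$ and the family of sets $E_t=\{x\in E\cap\Omega\mid G(x)=\xi+t\}$ are definable. If $E_t$ is empty for all small $t>0$, there is nothing to prove. Otherwise, by o-minimality, it is nonempty for all small $t>0$. Put $p(t)=\inf_{E_t}P$. By (O1) and (O2), there is an arc $c$ with

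$$c(t)\in E_t,\qquad P(c(t))\le p(t)+t^2 .$$

We show below that

$$P(c(t))>0\text{ for small }t,\quad\text{and}\quad t\mapsto P(c(t))^{-1/2}\text{ is integrable near }0.\tag{15}$$

Assume this for now. The definable function $P(c(t))/t^2$ has a limit at $0$, and this limit must be $+\infty$ because $1/t$ is not integrable. Hence $p(t)\ge P(c(t))/2$ for small $t$. So $p^{-1/2}$ is definable and integrable near $0$, and any gauge dominating it satisfies (14). In a polynomially bounded structure, (O3) gives a dominating gauge of the form $Ct^{-\theta}$ with $\theta\in[1/2,1)$.

**Proof of (15) in case (B).** For $0<h\le t/2$, apply (11) with $z=c(t-h)$, and then (6):

$$P(c(t))\ge h-L'h^2\ell(t/2)^2 .$$

For $h=\min\{t/2,\ (2L'\ell(t/2)^2)^{-1}\}$, the right-hand side is at least $h/2$. Therefore

$$P(c(t))^{-1/2}\le2t^{-1/2}+2\sqrt{L'}\,\ell(t/2).$$

**Proof of (15) in case (C).** Chords may now be very long in the metric $M(c(t))$, so we test (10) with a point on the tangent,

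$$z=c(t)-h\dot c(t).$$

We must show that $z\in\operatorname{dom}R$ and estimate $R(z)$.

Write $\operatorname{dom}R=\{x\mid\sigma_j(x)\ge0\text{ for all }j\}$ with finitely many affine functions $\sigma_j$. Let $\bar x=\lim_{t\downarrow0}c(t)\in\operatorname{dom}R$ and $\rho(t)=R(c(t))-R(\bar x)$. Choose $C_1\ge4$ such that (5) holds with constant $C_1$ for $\rho$, for each $\sigma_j\circ c$, and for each coordinate of $c-\bar x$. Let $h>0$ satisfy

$$\beta:=C_1(h/t)^2\le1,$$

so that $h\le t/2$. Define

$$w=c(t-h)+\beta^{-1}\big(z-c(t-h)\big),\qquad\text{that is,}\qquad z=(1-\beta)c(t-h)+\beta w .$$

By (5), $|\sigma_j(z)-\sigma_j(c(t-h))|\le\beta\,\sigma_j(c(t-h))$. Hence $\sigma_j(w)\ge0$, so $w$ and $z$ belong to $\operatorname{dom}R$. Applying (5) to the coordinates gives $\|w-\bar x\|\le2\|c(t-h)-\bar x\|$.

The function $\|c-\bar x\|$ and the modulus of continuity of $R|_{\operatorname{dom}R}$ at $\bar x$ are definable and tend to $0$. The function $\|\dot c\|_{M(c)}$ is definable and integrable near $0$. By (O3), there is therefore $a\in(0,1]$ such that, for small $t$ and all $h$ as above,

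$$|R(w)-R(\bar x)|\le t^a,\qquad|\rho(t-h)|\le t^a,\qquad\|\dot c(t)\|_{M(c(t))}^2\le t^{a-2}.$$

The convexity of $R$, followed by (5) for $\rho$, gives

$$R(z)-R(\bar x)\le\rho(t-h)+2\beta t^a\le\rho(t)-h\dot\rho(t)+3\beta t^a .$$

Differentiating $G(c(t))=\xi+t$ gives $\dot\rho(t)+\dot c(t)^\top\nabla F(c(t))=1$. Inserting $z$ in (10), we obtain

$$P(c(t))\ge h-3\beta t^a-\overline\nu h^2t^{a-2}=h-C_2h^2t^{a-2},\qquad C_2=3C_1+\overline\nu .$$

The choice $h=t^{2-a}/(2C_2)$ satisfies $\beta\le1$ for $t\le1$. It yields $P(c(t))\ge t^{2-a}/(4C_2)$, and (15) follows. □

### 3.3 Convergence result

**Theorem 3.1.** *Let $(x_k)_{k\in\mathbb N}$ and $(y_k)_{k\in\mathbb N}$ be generated by* (9) *under Assumptions 2.1–2.4.*

(i) *We have*

$$\sum_k\|y_k-x_k\|_{A_k}<+\infty,\qquad\sum_k\|x_{k+1}-x_k\|<+\infty,\qquad\sum_k\|y_{k+1}-y_k\|<+\infty,$$

*and both sequences converge to the same point $\hat x\in\operatorname{dom}R$.*

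(ii) *$(G(x_k))_{k\in\mathbb N}$ is nonincreasing, and both $G(x_k)$ and $G(y_k)$ converge to $G(\hat x)$.*

(iii) *Suppose in addition that $F$ is differentiable at $\hat x$, that $\nabla F(x_k)\to\nabla F(\hat x)$, and that*

$$\sum_k\|A_k\|^{-1/2}=+\infty.\tag{16}$$

*Then $\hat x$ is a critical point of $G$.*

Condition (16) holds if $\|A_k\|=O(k^2)$. It also holds if $(A_k)_{k\in\mathbb N}$ has a bounded subsequence, however sparse.

*Proof.* (i) Since $G$ is lower semicontinuous and coercive, (12) shows that the iterates stay in the compact set $E=\{G\le G(x_0)\}$, that $G(x_k)$ decreases to some $\xi\in\mathbb R$, and that $\Delta_k\to0$. Put $g_k=G(x_k)-\xi$, take $\psi$ from Proposition 3.1, and let $k$ be so large that $g_k<\zeta$.

If $g_k>0$, then (13) and (14) give $1\le\psi(g_k)\sqrt{C_0\Delta_k}$. Multiplying by $\sqrt{\Delta_k}$ and using (12) and the monotonicity of $\psi$, we get

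$$\sqrt{\Delta_k}\le\frac{\sqrt{C_0}}\mu\,\psi(g_k)(g_k-g_{k+1})\le\frac{\sqrt{C_0}}\mu\int_{g_{k+1}}^{g_k}\psi .$$

If $g_k=0$, then $\Delta_k=0$ by (12). Summation gives, for all large $k$,

$$\sum_{j\ge k}\sqrt{\Delta_j}\le\frac{\sqrt{C_0}}\mu\int_0^{g_k}\psi<+\infty.\tag{17}$$

With $d_k=y_k-x_k$, we have $\underline\nu\|d_k\|^2\le\|d_k\|_{A_k}^2\le2\Delta_k/\underline\lambda$. Moreover, $\|x_{k+1}-x_k\|\le\|d_k\|$ and $\|y_{k+1}-y_k\|\le\|d_{k+1}\|+\|d_k\|$. So the three series converge, and the two sequences have a common limit $\hat x$. Lower semicontinuity gives $G(\hat x)\le\xi$, hence $\hat x\in\operatorname{dom}R$.

(ii) In case (C), $G$ is continuous on its domain, so $\xi=G(\hat x)$. In cases (A) and (B), (11) and (13) give

$$G(x_k)\le G(\hat x)+C_0\Delta_k+L'\|\hat x-x_k\|_{M(x_k)}^2 .$$

It suffices to show that the last term tends to $0$, which is clear in case (A). If it failed in case (B), then for some $\delta>0$ the point $\hat x$ would lie in the closure of the definable set $\{x\in\Omega\mid\|\hat x-x\|_{M(x)}\ge\delta\}$. By (O1), this set would contain an arc $c$ tending to $\hat x$. Letting $s\downarrow0$ in (6) would give $\delta\le\int_0^t\ell$ for all small $t$, which is impossible.

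Thus $\xi=G(\hat x)$ in all cases. The second inequality in (12) and lower semicontinuity then give $G(y_k)\to G(\hat x)$.

(iii) Let $e_k=\nabla F(x_k)+r_k$. By (9b) and (17),

$$\sum_k\|A_k\|^{-1/2}\|e_k\|\le\sum_k\|e_k\|_{A_k^{-1}}<+\infty .$$

By (16), $e_k\to0$ along a subsequence, so $r_k\to-\nabla F(\hat x)$ along it. Also $\varepsilon_k\le\tau\Delta_k\to0$. Passing to the lower limit in $R(z)\ge R(y_k)+(z-y_k)^\top r_k-\varepsilon_k$ gives $-\nabla F(\hat x)\in\partial R(\hat x)$. Hence $0\in\partial G(\hat x)$. □

The classical rates of [20] and the local result [1, Corollary 3.3] carry over. Neither requires (16).

**Corollary 3.1.** *Let Assumptions 2.1–2.4 hold.*

(i) *Suppose that* (14) *holds for $\xi=G(\hat x)$ and $E=\{G\le G(x_0)\}$ with $\psi(t)=Ct^{-\theta}$. If $\theta=1/2$, then $G(x_k)$ and $x_k$ converge at a geometric rate. If $1/2<\theta<1$, then*

$$G(x_k)-G(\hat x)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\|x_k-\hat x\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$

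(ii) *There is $\zeta>0$, depending only on $F$, $R$, $M$ and $\overline\nu$, such that $\hat x$ minimizes $G$ whenever $G(x_0)<\min G+\zeta$.*

*Proof.* (i) We may assume that $g_k>0$ for all $k$, since otherwise the sequence is eventually constant. By (12)–(14), there is $b>0$ with $g_k-g_{k+1}\ge b\,g_k^{2\theta}$ for large $k$. For $\theta=1/2$, this is a geometric decrease. For $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives $g_{k+1}^{1-2\theta}-g_k^{1-2\theta}\ge(2\theta-1)b$, which yields the rate for $g_k$. In both cases, (17) gives $\|x_k-\hat x\|=O(g_k^{1-\theta})$.

(ii) Apply Proposition 3.1 with $\xi=\min G$ and $E=\{G\le\xi+1\}$. If $G(x_0)<\xi+\zeta$ and $G(\hat x)>\xi$, then $P(x_k)\ge\psi(G(\hat x)-\xi)^{-2}$ for all $k$. This contradicts (13), because $\Delta_k\to0$. □

**Remark 3.1.**

(i) Theorem 3.1 of [1] follows from case (A), with $M\equiv\mathrm I_N$ and $\Omega=\operatorname{dom}R$. Two of its hypotheses are not needed: the continuity of $R$ on its domain, and the condition $G(x_{k+1})\le(1-\underline\alpha)G(x_k)+\underline\alpha G(y_k)$ of [1, Assumption 2.5].

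(ii) In contrast with [9], items (i) and (ii) of the theorem prescribe no growth rate in $k$ for the norm or the condition number of $A_k$.

(iii) For diagonal fields, the integral condition of Lemma 2.1(i) is the one in [13, Corollary 1]. That paper concerns Bregman steps, which differ from (9). Its descent and error conditions are both expressed in the Hessian metric of one separable kernel. Here $M$ is only an upper bound, and it may be nonseparable or singular along curved sets.

### 3.4 Necessity of the assumptions

To build counterexamples, we first prescribe a trajectory and then find metrics that produce it. The symmetric rank-one formula of quasi-Newton methods does this.

**Lemma 3.2.** *Let $U\succeq\mathrm I_N$ and $g,d\in\mathbb R^N$. Suppose that $\delta=-g^\top d>0$, $\|d\|^2\le\delta/2$ and $\|g\|_{U^{-1}}^2\le\kappa\delta$. Then there is $A\in\mathcal S_N$ with $Ad=-g$ and $\mathrm I_N\preceq A\preceq(4\kappa+3)U$.*

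*Proof.* Let $w=-g-d$. Then $w^\top d\ge\delta/2$ and $\|w\|_{U^{-1}}^2\le(2\kappa+1)\delta$. Since $ww^\top\preceq\|w\|_{U^{-1}}^2U$, the matrix $A=\mathrm I_N+ww^\top/(w^\top d)$ has the required properties. □

**Theorem 3.2.** *Fix a polynomially bounded o-minimal structure. Let $N\ge2$, and let $M$ be a continuous definable envelope on an open set $\Omega$. The following are equivalent.*

(i) *$M$ has the length property.*

(ii) *For all definable $F$ and $R$ such that $\operatorname{dom}R$ is a closed polyhedron, every sequence $(x_k)_{k\in\mathbb N}$ generated by* (9) *under Assumptions 2.1, 2.3 and 2.4 has finite length.*

*If* (i) *fails, then* (ii) *already fails for the exact iteration* (2) *with $\gamma_k=\lambda_k=1$, with $R$ the indicator function of a box, and with $F$ of class $C^2$ near that box.*

*Proof.* The implication (i)⇒(ii) is case (C) of Theorem 3.1. Suppose that (i) fails along an arc $c$. We construct iterates that zigzag across this arc.

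*Step 1: normalization.* The arc is not constant near $0$. By (O2), some ratio $|\dot c^{(n)}|/\|\dot c\|$ has a positive limit. After a translation, a signed permutation of the coordinates and a reparametrization, we may therefore assume that $c(s)\to0$ as $s\downarrow0$, that $c^{(1)}(s)=s$, and that $\dot c$ is bounded. Put

$$m(s)=\|\dot c(s)\|_{M(c(s))}^2,\qquad u(s)=M(c(s))\dot c(s)/m(s).$$

Since $\sqrt m$ is not integrable near $0$, (O3) gives $1/m(s)=O(s^2)$. Hence

$$u(s)^\top\dot c(s)=1,\qquad\|u(s)\|_{M(c(s))^{-1}}=m(s)^{-1/2}=O(s).\tag{18}$$

As $N\ge2$, there is a definable unit vector $n(s)$ orthogonal to $u(s)$. Since $\Omega$ is open and $M$ is continuous, there is a definable radius $\varrho(s)>0$ such that

$$\|x-c(s)\|\le\varrho(s)\quad\Longrightarrow\quad x\in\Omega\ \text{ and }\ M(x)\succeq\tfrac12M(c(s)).\tag{19}$$

By (O2) and (O3), there are $\bar s\in(0,1)$ and an integer $K\ge1$ such that, on $(0,\bar s]$, the maps $c,u,n$ are $C^2$, $\varrho(s)\ge s^K$, and the norms of $u,\dot u,\ddot u,\ddot c,\dot n$ are at most $s^{-K}$.

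*Step 2: the objective.* Let $q=2K+10$ and $a(s)=qs^{q-1}u(s)$. Writing $t=x^{(1)}$, define

$$F(x)=t^q+a(t)^\top(x-c(t))\quad\text{if }0<t\le\bar s,\qquad F(x)=0\quad\text{if }t\le0 .$$

For $t>\bar s$, extend $F$ continuously by replacing $x^{(1)}$ with $\bar s$. Then $F$ is definable. Let $\mathrm e_1$ be the first basis vector. For $0<t<\bar s$, (18) gives

$$\nabla F(x)=a(t)+\big(\dot a(t)^\top(x-c(t))\big)\mathrm e_1 .$$

In particular, $\nabla F(c(s))=a(s)$. The vectors $a,\dot a,\ddot a$ are $O(t^{q-3-K})$. So are $F$, $\nabla F$ and $\nabla^2F$, uniformly on bounded sets. Thus $F$ is $C^2$ near the origin, and $\|\nabla^2F\|\le1$ on a small closed box $B$ centered there.

Let $R=\iota_B$. Then Assumption 2.1 holds, and (7) holds for every $A_k\succeq\mathrm I_N$.

*Step 3: the trajectory.* For a small $s_0>0$, set

$$s_{k+1}=s_k-s_k^{q+1},\qquad x_k=c(s_k)+(-1)^ks_k^q\,n(s_k).$$

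Then $s_k\downarrow0$, and $x_k\in B\cap\Omega$ by (19). Write $s=s_k$, $d_k=x_{k+1}-x_k$ and $v_k=\nabla F(x_k)$. The bounds above give

$$d_k=-s^{q+1}\dot c(s)-2(-1)^ks^qn(s)+O(s^{2q+1-K}),\qquad v_k=a(s)+O(s^{2q-3-K}),$$

with constants independent of $k$ and $s_0$. We now use (18), (19), $M\succeq\mathrm I_N$, $u^\top n=0$ and $\|a(s)\|=O(s^{q-1-K})$. As $s\to0$,

$$-v_k^\top d_k=(q+o(1))s^{2q},\qquad\|d_k\|^2=(4+o(1))s^{2q},\qquad\|v_k\|_{M(x_k)^{-1}}^2=O(s^{2q}).$$

Since $q\ge12$, if $s_0$ is small enough then Lemma 3.2 applies for every $k$, with $U=M(x_k)$ and a constant $\kappa$ independent of $k$. It gives matrices satisfying (4) with $\underline\nu=1$, such that

$$x_{k+1}=x_k-A_k^{-1}\nabla F(x_k).$$

As $x_{k+1}\in B$, this is the exact iteration (2) with $\gamma_k=\lambda_k=1$.

Finally, $\prod_k(1-s_k^q)=\lim_ks_k/s_0=0$, so $\sum_ks_k^q=+\infty$. Hence $\sum_k\|d_k\|=+\infty$. □

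The sequence just constructed has infinite length, but it still converges. In the first two examples below, convergence itself fails. All three examples use (2) with $\gamma_k=\lambda_k=1$, and they satisfy Assumptions 2.1, 2.3 and 2.4.

**Example 3.1** (the integral condition in Lemma 2.1(i) is sharp). Let $w\colon(0,+\infty)\to[1,+\infty)$ be nonincreasing with $\int_0^1\sqrt w=+\infty$. In $\mathbb R^2$, with $x=(p,t)$ and $\Omega=\{t>0\}$, take

$$F(x)=t^2/2,\qquad R=\iota_{[-2,2]^2},\qquad M(x)=\operatorname{Diag}(1,1+w(t)).$$

Start from $x_0=(0,1)$. With $w_k=w(t_k)$ and signs $\sigma_k=\pm1$, let

$$A_k=4\begin{pmatrix}2&\sigma_k\sqrt{w_k}\\ \sigma_k\sqrt{w_k}&w_k\end{pmatrix}.$$

Then $\operatorname{Diag}(1,w_k)\preceq A_k\preceq11\operatorname{Diag}(1,w_k)$. As long as it stays in the box, the iteration reads

$$p_{k+1}=p_k+\frac{\sigma_kt_k}{4\sqrt{w_k}},\qquad t_{k+1}=t_k-\frac{t_k}{2w_k}.$$

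Thus $t_k\downarrow0$ and $t_{k+1}\ge t_k/2$. Moreover,

$$\tfrac14\ge|p_{k+1}-p_k|=\tfrac12(t_k-t_{k+1})\sqrt{w(t_k)}\ge\tfrac12\int_{t_{k+1}}^{t_k}\sqrt{w(2t)}\,dt .$$

These increments are not summable. Keep $\sigma_k=1$ until $p_k>1$, then $\sigma_k=-1$ until $p_k<-1$, and repeat. The iterates stay in the box and do not converge, although $F$ is a convex quadratic.

**Example 3.2** (on a curved domain, the length property is not enough). In $\mathbb R^3$, with $x=(s,z,p)$ and $\Omega=\{s>0\}$, let

$$\Phi(x)=S\big((z-s^2)/s^3\big),\qquad S(t)=t/\sqrt{1+t^2}.$$

The semi-algebraic envelope $M=\mathrm I_3+\nabla\Phi\nabla\Phi^\top$ has the length property by Lemma 2.1(ii). Take $F(x)=s$ and $R=\iota_D$, where $D=\{s^2\le z\le1,\ |p|\le2\}$. Set

$$x_k=(s_k,s_k^2,p_k),\qquad s_{k+1}=s_k-s_k^2,\qquad p_{k+1}=p_k\pm s_k/4,$$

with $s_0=1/4$ and $p_0=0$. Since $\sum_ks_k=+\infty$, the signs can be chosen as in Example 3.1, so that $x_k$ stays in $D$ and does not converge.

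It remains to produce the metrics. The vector $r_k=(2s_k^2)^{-1}(2s_{k+1},-1,0)$ belongs to $\partial R(x_{k+1})$. With $s=s_k$, we have $\nabla\Phi(x_k)=s^{-3}(-2s,1,0)$, and

$$g:=\nabla F(x_k)+r_k=-\tfrac s2\nabla\Phi(x_k),\qquad d:=x_{k+1}-x_k=(-s^2,\ s^4-2s^3,\ \pm s/4).$$

Hence $-g^\top d=s^2/2$, $\|d\|^2\le s^2/4$ and $\|g\|_{M(x_k)^{-1}}^2\le s^2/4$. Lemma 3.2 gives a matrix with $\mathrm I_3\preceq A_k\preceq5M(x_k)$ and $A_kd+\nabla F(x_k)+r_k=0$. This is the optimality condition of (2). So polyhedrality cannot be dropped from (C), and the chord property cannot be replaced by the length property in (B).

**Example 3.3** (the exponent in (16) is optimal). Let $N=1$, $F(x)=x$ and $R=\iota_{[-1,1]}$. For a rational $b>1$, the sequence $x_k=(k+1)^{-b}$ is generated by

$$A_k=(x_k-x_{k+1})^{-1}\sim k^{b+1}/b .$$

The bounds (4) hold with $M(x)=1+|x|^{-1-1/b}$, which has the chord property. The limit $0$ is not critical.

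## 4 Application to image reconstruction

### 4.1 Optimization problem

Let $H\in[0,+\infty)^{J\times N}$ be an observation matrix with no zero column. Assume that $F$ and $R$ are definable in a common o-minimal structure and satisfy Assumption 2.1(i), that $\operatorname{dom}R\subset[0,+\infty)^N$, and that $F$ is differentiable with a Lipschitz gradient on $\operatorname{dom}R$. Assume also that, for $x,z\in\operatorname{dom}R$,

$$F(z)\le F(x)+(z-x)^\top\nabla F(x)+\tfrac12\sum_{j=1}^J\omega_j(x)\big([H(z-x)]^{(j)}\big)^2,\tag{20}$$

with weights $0<\underline\omega\le\omega_j(x)\le\overline\omega$. This covers least squares, as well as the signal-dependent Gaussian likelihood on a box studied in [1, Section 4]. The function $R$ may contain a total variation or frame analysis penalty.

### 4.2 Construction of the majorant

For $u\in(0,+\infty)^N$ and $d\in\mathbb R^N$, the Cauchy-Schwarz inequality gives

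$$\big([Hd]^{(j)}\big)^2\le[Hu]^{(j)}\sum_nH^{(j,n)}\frac{(d^{(n)})^2}{u^{(n)}} .$$

Together with (20), this shows that (7) holds for

$$A_k=\operatorname{Diag}\Big(\frac1{u_k^{(n)}}\sum_j\omega_j(x_k)H^{(j,n)}[Hu_k]^{(j)}\Big)_{1\le n\le N},\tag{21}$$

whatever the positive vector $u_k$. The choice $u_k=\mathbf 1$ gives the bounded metric of [1]. The choice $u_k=x_k$ gives the multiplicative metric of [10, 11], which need not satisfy (3).

**Corollary 4.1.** *In the setting of Section 4.1, run* (9) *with the metrics* (21)*, where $u_k\in\{x_k,\mathbf 1\}$ is chosen freely at each iteration. Suppose that $x_0\in\operatorname{dom}R$ has positive entries, that Assumption 2.4 holds, and that $\lambda_k<1$ for all $k$. Then conclusions* (i) *and* (ii) *of Theorem 3.1 hold. The limit is critical in each of the following cases:*

(a) *$u_k=\mathbf 1$ for infinitely many $k$;*

(b) *$R(x)=\sum_nR_n(x^{(n)})$, the steps are exact, and $\inf_k\gamma_k>0$.*

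*Proof.* The iterates have positive entries because $x_{k+1}\ge(1-\lambda_k)x_k$. They are bounded by (12), whose proof does not use (4). The $n$-th diagonal entry of $A_k$ therefore lies between $\underline\omega\sum_j(H^{(j,n)})^2>0$ and $C(1+1/x_k^{(n)})$, for some constant $C$. So (4) holds with $M(x)=\mathrm I_N+\operatorname{Diag}(1/|x^{(n)}|)$, which is of the form (8). Case (B) of Theorem 3.1 applies.

In case (a), the metrics have a bounded subsequence, so (16) holds.

In case (b), we have $r_k^{(n)}\in\partial R_n(y_k^{(n)})$ and $e_k:=\nabla F(x_k)+r_k=-\gamma_k^{-1}A_k(y_k-x_k)$. Fix $n$.

If $\hat x^{(n)}>0$, the $n$-th diagonal entry of $A_k$ is bounded, so $e_k^{(n)}\to0$. It follows that $-\partial_nF(\hat x)\in\partial R_n(\hat x^{(n)})$.

If $\hat x^{(n)}=0$, the positive sequence $x_k^{(n)}$ strictly decreases at infinitely many indices $k$, and $e_k^{(n)}>0$ at those indices. For $z>0$ and such $k$ large enough that $y_k^{(n)}<z$,

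$$R_n(z)\ge R_n(y_k^{(n)})-\partial_nF(x_k)\,(z-y_k^{(n)}).$$

In the limit, $R_n(z)\ge R_n(0)-\partial_nF(\hat x)\,z$. Since $\operatorname{dom}R_n\subset[0,+\infty)$, this means that $-\partial_nF(\hat x)\in\partial R_n(0)$. □
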